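\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\APL}{\mathrm{APL}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}

\title{Exactly Optimal Pessimism with One Oracle Call:\\
The Minimax Risk of Offline Policy Optimization}
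\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the minimax excess risk of offline policy optimization in contextual bandits under single-policy coverage. One call to a classification oracle attains it. Given $N$ samples and a policy class $\Pi$, our algorithm has expected excess risk at most
$\sqrt{(C-1)\ln|\Pi|/(2N)}+\ln|\Pi|/N$
against every policy with coverage coefficient at most $C$. No learner can improve the first constant, and no proper learner can improve the second. The leading term is four times smaller than in the best earlier guarantee. When coverage is too poor for the excess risk to vanish, we find its exact limit as well. Finally, we characterize all coverage penalties that can appear in a best-effort guarantee, and attain each of them with one call. The results cover randomized policies and continuous actions.
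\end{abstract}

\section{INTRODUCTION}

In offline policy optimization (OPO), a learner must choose a policy from data that some other policy has logged. The data say little about actions that were rarely tried. Pessimistic algorithms respond by minimizing an upper confidence bound on the risk, which lets them compete with any policy that the data cover well. \citet{wang} showed that for contextual bandits this takes only one call to a cost-sensitive classification oracle. Their excess risk is of order $\sqrt{C\ln|\Pi|/N}$, where $C$ measures how well the comparator is covered, plus a term that depends on the worst-covered policy. Later papers removed that term and refined the other. None of them settles how much risk a given level of coverage really costs, or what the oracle should be asked in order to pay no more.

We answer both questions. We construct an objective, the \emph{anchored pseudo-loss} objective, that is minimized by one oracle call. Its expected excess risk is at most $\sqrt{(C-1)\ln|\Pi|/(2N)}+\ln|\Pi|/N$ at every sample size. For a target accuracy, the leading term asks for $16$ times fewer samples than the best earlier bound. At least a factor of $4$ is due to the algorithm: we show that the earlier objectives lose this much however they are tuned.

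Our lower bounds match, and they apply to learners that have unlimited computation and may output any policy. For large classes, the minimax excess risk equals the largest total variation distance compatible with Kullback--Leibler divergence $(C-1)\ln|\Pi|/N$, up to a factor $1+o(1)$. The square-root bound is Pinsker's approximation of this curve. Our objective attains the curve itself, including the part where $N$ is comparable to $C\ln|\Pi|$.

The objective is optimal beyond the worst-case logging policy. It has a free parameter, a policy that we call the \emph{anchor}, and each anchor gives a different coverage penalty. We prove that every penalty achievable by any learner is at least as large as one of these. Selecting the anchor from the data takes more oracle calls, and can shrink the leading term by an arbitrarily large factor.

The proofs are collected in Appendix~\ref{app}.

\subsection{Related work}

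Pessimism entered OPO through the variance penalty of \citet{swaminathan}, and \citet{jin} analyzed such penalties without uniform overlap. Our starting point is the pseudo-loss (PL) algorithm of \citet{wang}. \citet{gabbianelli} removed its dependence on the smallest propensity using implicit exploration (IX). \citet{sakhi} sharpened IX to logarithmic smoothing (LS). \citet{ryu} gave a family of objectives with guarantees like those of LS, and a variance-adaptive selection rule that enumerates the class.

The closest result is due to \citet{haddouche}. Their adjusted LS objective estimates the improvement over the logging policy. For deterministic policies it already gives the order $\sqrt{(C-1)\ln|\Pi|/N}+\ln|\Pi|/N$, which \citet{rashidinejad} had found in the tabular case. The lower bounds of \citet{rashidinejad} and \citet{jin} hold up to constant factors. We know of no earlier work that finds the exact minimax risk or the set of attainable penalties.

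\xhdr{Ideas that we borrow.}
Centering losses at $1/2$ comes from the offset tree of \citet{beygelzimer}. Estimating the difference between two policies is the approach of \citet{jeunen} and \citet{haddouche}. Confidence bounds built from nonnegative variables of mean at most one are used by \citet{catoni} and, for bandits, by \citet{waudby}. \citet{gabbianelli} and \citet{sakhi} make such bounds linear in the policy. The sharp relation between total variation and divergence goes back to \citet{vajda}, and its parametrization by hyperbolic functions is due to \citet{fedotov}. Our lower bounds adapt the strong converse of \citet{wolfowitz}. The constant $1/\sqrt2$ is familiar from prediction with expert advice \citep{cesa}.

\section{PRELIMINARIES}

\xhdr{The model.}
There is a context space $\mathcal X$ and an action set $\mathcal A$, which is finite until Section~\ref{sec:cont}. An unknown distribution $\mathcal D$ generates a context $x$ together with a loss function $\ell:\mathcal A\to[0,1]$. A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ on $\mathcal A$ to each context, and its risk is
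$R(\pi)=\E_{(x,\ell)\sim\mathcal D}\sum_a\pi(a|x)\ell(a)$.
The learner sees $N$ independent triples $(x_i,a_i,\ell_i(a_i))$. Here $(x_i,\ell_i)\sim\mathcal D$, and $a_i$ is drawn from a known logging policy $\mu(\cdot|x_i)$, independently of $\ell_i$ given $x_i$. Like \citet{wang}, we assume that $\mu(a|x)>0$. No lower bound on these probabilities is needed.

The learner is given a class $\Pi$ of $M\ge2$ policies. It is \emph{proper} if its output lies in $\Pi$. A cost-sensitive classification (CSC) oracle takes cost vectors $c_i:\mathcal A\to\mathbb R_+$ and returns a minimizer of $\sum_i\sum_a\pi(a|x_i)c_i(a)$ over $\Pi$. We write
\[
\rho=\frac{\ln M}{N},\qquad
\delta=\sup_{\pi\in\Pi,\,x,\,a}\pi(a|x),\qquad
\PL(\pi)=\E_x\sum_a\frac{\pi(a|x)}{\mu(a|x)} .
\]
The \emph{coverage coefficient} of $\pi$ is $\delta\,\PL(\pi)$. It is always at least $1$.

\xhdr{Known guarantees.}
The main theorem of \citet{wang} states that, for a suitable value of their hyper-parameter, with probability at least $1-\alpha$,
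\begin{equation}\label{eq:wks}
R(\hpi)\le\min_{\pi\in\Pi}\left\{R(\pi)+\sqrt{\frac{18\,\delta\,\PL(\pi)\ln(4M/\alpha)}{N}}+\frac{12\,\Delta\ln(4M/\alpha)}{N}\right\}.
\end{equation}
Here $\Delta$ is the larger of $\sqrt{\delta/\inf\mu}$ and the largest ratio $\pi(a|x)/\mu(a|x)$ over the whole class. Table~\ref{tab} lists the later improvements.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Excess risk\\
\midrule
PL \citep{wang} & $\sqrt{18C\rho}+12\Delta\rho$\\
IX \citep{gabbianelli}, LS \citep{sakhi} & $\sqrt{8C\rho}$\\
Adjusted LS \citep{haddouche} & $\sqrt{8(C-1)\rho}+2\rho$\\
This paper & $\sqrt{(C-1)\rho/2}+\rho$\\
\bottomrule
\end{tabular}
\caption{Guarantees for deterministic classes against a comparator with $\PL(\pi)\le C$, under the best tuning and the worst losses. The last row is in expectation. The others hold with high probability, and their terms in $\ln(1/\alpha)$ are omitted. Theorem~\ref{thm:main}(b) gives our leading term with high probability.}
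\label{tab}
\end{table}

\section{ANCHORED PSEUDO-LOSS}\label{sec:apl}

Fix a known policy $q$, the \emph{anchor}, which need not belong to $\Pi$. The default is $q=\mu$. We estimate $G(\pi)=R(\pi)-R(q)$, and the following quantity governs the error. We often omit the argument $(a|x)$.

\begin{definition}
The anchored pseudo-loss (APL) of a policy $\pi\in\Pi$ is
\[
\APL_q(\pi)=\E_x\sum_a\frac{(\pi-q)^2+\pi(\delta-\pi)}{\mu}.
\]
In particular, $\APL_\mu(\pi)=\delta\,\PL(\pi)-1$.
\end{definition}

The objective is built from three even functions, each equal to $0$ at $t=0$:
\[
f(t)=\ln\frac{\sinh t}{t},\qquad k(t)=t\coth t-1,\qquad h(t)=f(t)+k(t).
\]
Fix a scale $\lambda\in(0,1)$ and a clipping level $T\in[2,\infty]$. Clipping is used only for high-probability bounds. Let $\bar t$ be the projection of $t$ onto $[-T,T]$, and put
\[
\phi(t,y)=\bar t\,y+f(\bar t),\qquad
\psi(t)=k(\bar t)+|t-\bar t|,\qquad
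h_T(t)=h(\bar t)+2|t-\bar t|.
\]
For each pair $(x,a)$ define two points and two weights:
\[
t_0=-\frac{\lambda q}{2\mu},\qquad t_1=\frac{\lambda(\delta-q)}{2\mu},\qquad
w_0=1-\frac{\pi}{\delta},\qquad w_1=\frac{\pi}{\delta}.
\]
Only the weights depend on $\pi$. Let
\[
B_\pi(x,a,y)=\sum_{j=0}^1w_j\,\phi(t_j,y),\qquad
A_\pi(x)=\sum_a\mu(a|x)\sum_{j=0}^1w_j\,\psi(t_j).
\]
With $y_i=2\ell_i(a_i)-1$, our algorithm returns
\begin{equation}\label{eq:obj}
\hpi\in\operatorname*{argmin}_{\pi\in\Pi}\ \hG_{q,\lambda}(\pi),\qquad
\hG_{q,\lambda}(\pi)=\frac1{\lambda N}\sum_{i=1}^N\left(B_\pi(x_i,a_i,y_i)+\frac{A_\pi(x_i)}{1-\lambda}\right).
\end{equation}

\begin{remark}
For $T=\infty$, the objective is the unbiased estimate $\frac1N\sum_i\frac{\pi-q}{\mu}(a_i|x_i)\,(\ell_i(a_i)-\frac12)$ of $G(\pi)$ plus two penalties. The penalty $k(t)\approx t^2/3$ is charged on all actions, as in PL. The penalty $f(t)\approx t^2/6$ is charged on the logged action only. We chose this split because $e^{-ty-f(t)}=1-ty+k(t)$ holds exactly for $y=\pm1$, however large the importance weight is.
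\end{remark}

\begin{remark}\label{rem:direct}
The \emph{direct variant} of \eqref{eq:obj} uses the single point $\lambda(\pi-q)/(2\mu)$ with weight $1$. It is defined for every policy $\pi$, but is in general not a CSC objective. Lemma~\ref{lem:pess} and Theorem~\ref{thm:main} hold for it with $\APL_q(\pi)$ replaced by $\E_x\sum_a(\pi-q)^2/\mu$.
\end{remark}

\subsection{APL implements pessimism}

Up to a term that is the same for all policies, the objective is an upper confidence bound on the risk. Its upward bias is at most
\[
\bias(\pi):=\frac{1}{\lambda(1-\lambda)}\,\E_x\sum_a\mu(a|x)\sum_{j=0}^1w_j\,h_T(t_j).
\]

\begin{lemma}\label{lem:pess}
Every $\pi\in\Pi$ satisfies $\E\exp\big(\lambda N(G(\pi)-\hG_{q,\lambda}(\pi))\big)\le1$. Hence, with probability at least $1-\alpha$,
\[
R(\pi)\le R(q)+\hG_{q,\lambda}(\pi)+\frac{\ln(M/\alpha)}{\lambda N}\qquad\text{for all }\pi\in\Pi.
\]
Moreover,
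\[
\E\,\hG_{q,\lambda}(\pi)-G(\pi)\le\bias(\pi)\le\frac{\lambda}{8(1-\lambda)}\,\APL_q(\pi).
\]
\end{lemma}

Since $h_T(t)\le2|t|$, a poorly covered action adds at most $(\pi+q)/(1-\lambda)$ to the bias. Bounds in terms of $\bias(\pi)$ thus remain useful when $\APL_q(\pi)$ is infinite.

\subsection{Oracle-efficient implementation}

\begin{proposition}\label{prop:csc}
One CSC call solves \eqref{eq:obj}. Up to an additive constant, the cost vector of example $i$ is
\[
a\mapsto\one\{a=a_i\}\big(\phi(t_1,y_i)-\phi(t_0,y_i)\big)+\frac{\mu(a|x_i)}{1-\lambda}\big(\psi(t_1)-\psi(t_0)\big),
\]
where $t_0$ and $t_1$ are evaluated at $(x_i,a)$.
\end{proposition}

\subsection{Performance guarantees}

\begin{theorem}\label{thm:main}
Let $\hpi$ be given by \eqref{eq:obj}.

\noindent{\rm(a)} For all $\lambda\in(0,1)$ and $T\in[2,\infty]$,
\[
\E R(\hpi)\le\min_{\pi\in\Pi}\{R(\pi)+\bias(\pi)\}+\rho/\lambda .
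\]
In particular, let $D>0$ and $1/\lambda=1+\sqrt{D/(8\rho)}$. Then every $\pi\in\Pi$ with $\APL_q(\pi)\le D$ satisfies
\begin{equation}\label{eq:main}
\E R(\hpi)-R(\pi)\le\sqrt{\frac{D\ln M}{2N}}+\frac{\ln M}{N}.
\end{equation}

\noindent{\rm(b)} Let $T=2$, $\alpha\in(0,1)$, $\eps\in(0,1]$ and $\rho'=\rho+\frac{10\ln(2/\alpha)}{\eps N}$. For each $\lambda\le1/2$, with probability at least $1-\alpha$,
\[
R(\hpi)\le\min_{\pi\in\Pi}\{R(\pi)+(1+\eps)\,\bias(\pi)\}+\rho'/\lambda .
\]
For some $\lambda^\star\le1/2$ that does not depend on the sample, the right-hand side is at most
\begin{equation}\label{eq:hp}
\min_{\pi\in\Pi}\Big\{R(\pi)+(1+\eps)\sqrt{\APL_q(\pi)\,\rho'/2}\Big\}+2\rho' .
\end{equation}
\end{theorem}

Taking $q=\mu$ and $\eps=1$ in \eqref{eq:hp} gives \eqref{eq:wks} up to constants, with $\delta\,\PL(\pi)-1$ in place of $\delta\,\PL(\pi)$ and $1$ in place of $\Delta$. If $\ln(2/\alpha)=o(\ln M)$, we can let $\eps\to0$ slowly, and the leading constant falls from $\sqrt{18}$ to $1/\sqrt2$.

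As in \eqref{eq:wks}, the best parameters depend on the comparator. They can be selected from the data without losing the constant. Let $\mathcal Q$ be a finite set of anchors, and write $\chi^2(q)=\E_x\sum_a(q-\mu)^2/\mu$.

\begin{corollary}\label{cor:select}
Fix $\alpha\in(0,1)$ and $\eps\in(0,1]$. Let $n_0=|\mathcal Q|\,(1+\lceil\log_{1+\eps}N\rceil)$ and $\omega=\frac{10\ln(4n_0/\alpha)}{\eps N}$. There is a proper learner that makes $n_0$ oracle calls and, with probability at least $1-\alpha$, satisfies
\[
R(\hpi)\le\min_{\pi\in\Pi,\,q\in\mathcal Q}\left\{R(\pi)+(1+\eps)\left(\sqrt{\frac{\APL_q(\pi)(\rho+\omega)}{2}}+\sqrt{\frac{\chi^2(q)\,\omega}{2}}\right)\right\}+2\rho+4\omega .
\]
\end{corollary}

The coverage $\chi^2(q)$ of the anchor is not multiplied by $\ln M$.

\section{OPTIMALITY}\label{sec:opt}

In this section a learner may be randomized, may use any amount of computation, and, unless stated otherwise, may output any policy. All limits are taken along sequences with $M\to\infty$ and $\rho\to0$.

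\xhdr{The minimax risk.}
A \emph{problem} is a tuple $(\mathcal X,\mathcal A,\mu,\Pi)$ with $|\Pi|=M$, all known to the learner. For $C>1$, define
\[
\mathfrak R(N,M,C)=\sup_{\text{problem}}\ \inf_{\text{learner}}\ \sup_{\mathcal D,\ \pi\in\Pi:\ \delta\PL(\pi)\le C}\big(\E R(\hpi)-R(\pi)\big).
\]
Let $\kl(u\|v)$ be the divergence between Bernoulli distributions with means $u$ and $v$, and let
\[
\V(\kappa)=\sup\{u-v:\ \kl(u\|v)\le\kappa\}.
\]
This function behaves as $\sqrt{\kappa/2}$ near $0$ and tends to $1$ as $\kappa\to\infty$.

\begin{theorem}\label{thm:minimax}
Let $C$ vary in any way such that $\rho/(C-1)\to0$. Then
\[
\mathfrak R(N,M,C)=(1+o(1))\ \V\!\left(\frac{(C-1)\ln M}{N}\right).
\]
The upper bound is attained by \eqref{eq:obj} with $q=\mu$, $T=\infty$ and a value of $\lambda$ that depends only on $(N,M,C)$. The lower bound holds already for deterministic policies and a known context distribution.
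\end{theorem}

The same formula holds if coverage is measured by $\E_x\sum_a\pi^2/\mu\le C$. In that case the direct variant attains it.

\xhdr{All attainable guarantees.}
Theorem~\ref{thm:minimax} concerns the worst logging policy. For other logging policies, some different notion of coverage might give a better bound. We now find all such notions. Fix $\mathcal A$. A \emph{penalty} is a function $c(a,\nu)\in[0,\infty)$ of an action $a$ and a fully supported distribution $\nu$ on $\mathcal A$. The pseudo-loss corresponds to $c(a,\nu)=1/\nu_a$.

Call $c$ \emph{attainable} if, for all $\beta>0$, all $N$, and all problems with finite $\mathcal X$ and deterministic policies, some learner guarantees
\begin{equation}\label{eq:attain}
\E R(\hpi)\le R(\pi)+\frac\beta8\,\E_x\,c\big(\pi(x),\mu(\cdot|x)\big)+\frac\rho\beta+\rho
\qquad\text{for all $\mathcal D$ and all $\pi\in\Pi$.}
\end{equation}

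\begin{theorem}\label{thm:complete}
A penalty $c$ is attainable if and only if for every $\nu$ there is a distribution $q$ on $\mathcal A$ such that
\[
c(a,\nu)\ge\sum_{b\in\mathcal A}\frac{(\one\{a=b\}-q_b)^2}{\nu_b}\qquad\text{for all }a\in\mathcal A.
\]
Every attainable penalty is attained by \eqref{eq:obj}, and hence with one oracle call.
\end{theorem}

For a fixed logging distribution, one learner can match all anchors at once. For a distribution $p$ on $\mathcal A$, let
\[
\Gamma_\nu(p)=\sum_a\frac{p_a(1-p_a)}{\nu_a}.
\]
For a deterministic policy $\pi$, let $p_\pi$ be the distribution of $\pi(x)$.

\begin{proposition}\label{prop:pointwise}
Fix $\nu$, and consider problems with deterministic policies and $\mu(\cdot|x)\equiv\nu$.

\noindent{\rm(a)} Fix $p$. There is a sequence of problems on which every learner, for some $\mathcal D$ and some $\pi\in\Pi$ with $p_\pi=p$, has
$R(\hpi)-R(\pi)\ge(1-o(1))\sqrt{\Gamma_\nu(p)\rho/2}$
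with probability tending to $1$, and also in expectation.

\noindent{\rm(b)} Fix $\alpha$ and $\eps$, and suppose that $\ln\ln N=o(\ln M)$. For a suitable $\mathcal Q$ depending only on $(\nu,\eps)$, the learner of Corollary~\ref{cor:select} has, with probability at least $1-\alpha$,
\[
R(\hpi)-R(\pi)\le(1+\eps+o(1))\sqrt{(\Gamma_\nu(p_\pi)+\eps)\rho/2}\qquad\text{for all }\pi\in\Pi .
\]
\end{proposition}

We always have $\Gamma_\nu(p_\pi)\le\PL(\pi)-1$, and the ratio can be arbitrarily small. For example, suppose that two actions are logged uniformly and $\pi$ plays the first on a fraction $s$ of the contexts. Then $\Gamma_\nu(p_\pi)=4s(1-s)$, while $\PL(\pi)-1=1$.

\xhdr{The second term.}
The term $\rho$ in \eqref{eq:main} dominates when $C$ is very close to $1$. Its constant is also sharp.

\begin{proposition}\label{prop:additive}
For any $C>1$, which may vary along the sequence, every proper learner has worst-case expected excess risk at least $(1-o(1))\rho$ against comparators with coverage coefficient $C$.
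\end{proposition}

\xhdr{Earlier objectives.}
A better analysis of the methods in Table~\ref{tab} would not give our bound.

\begin{proposition}\label{prop:earlier}
Fix $K\ge2$. Consider deterministic policies, binary losses and uniform logging over $K$ actions, so that $C=K$. For any values of the hyper-parameters, a minimizer over $\Pi$ of the PL, IX, LS or adjusted LS objective has worst-case expected excess risk at least $(2-o(1))\sqrt{(K-1)\rho/2}$.
\end{proposition}

\section{CONTINUOUS ACTIONS}\label{sec:cont}

Let $\mathcal A=[0,1]$. Let $\pi$, $q$ and $\mu$ be densities, and let $\delta$ be an upper bound on the densities in $\Pi$. We read sums over actions as integrals. The proofs of Lemma~\ref{lem:pess}, Theorem~\ref{thm:main} and Corollary~\ref{cor:select} never use that $\mathcal A$ is finite or that $\delta\le1$, so these results still hold.

\citet{wang} obtain such a class by smoothing. A policy $\widetilde\pi$ from a base class picks one of $K$ grid points $\widetilde a$. The action is then uniform on the interval $I_{\widetilde a}=[\widetilde a-H/2,\widetilde a+H/2]\cap[0,1]$, for a bandwidth $H\le1$. We may take $\delta=\max_{\widetilde a}1/|I_{\widetilde a}|\le2/H$.

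\begin{corollary}\label{cor:cont}
For a smoothed class, one CSC call over the base class solves \eqref{eq:obj}. Given $P$, take $q=\mu$ and tune $\lambda$ as in Theorem~\ref{thm:main}(a) with $D=2P/H$. Then every $\pi\in\Pi$ with $\PL(\pi)\le P$ satisfies
\[
\E R(\hpi)-R(\pi)\le\sqrt{\frac{P\ln M}{NH}}+\frac{\ln M}{N}.
\]
\end{corollary}

In the corresponding bound of \citet{wang}, the first term carries a factor $6$ and the second a factor $24/(H\inf\mu)$. The sharper form \eqref{eq:main}, with $D=\delta P-1$, also remains optimal in the worst case. To see this, identify the $K$ actions in our lower bound with $K$ equal subintervals of $[0,1]$. This preserves both the coverage coefficient and the information in the sample.

\section{DISCUSSION}

For large policy classes, restricting the learner to one classification call costs nothing in terms of the coverage coefficient, not even a constant factor. The same objective gives the optimal finite-sample penalties of Theorem~\ref{thm:complete} and the exact limit of Theorem~\ref{thm:minimax}.

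\xhdr{Limitations.}
Our lower bounds require $M\to\infty$. We do not find the exact risk for a fixed $M$, for $C-1$ of order $\rho$, or at confidence levels with $\ln(1/\alpha)$ comparable to $\ln M$. Like \eqref{eq:wks}, our bounds depend on coverage alone. The bounds of IX, LS and \citet{ryu} also scale with the rewards, and they can be smaller on instances with small rewards. We have not run experiments.

\appendix
\section*{APPENDIX}
\section{Theoretical analysis}\label{app}

We use Bennett's inequality in the following form \citep[Chapter 2]{blm}. Let $W_1,\dots,W_N$ be independent copies of a variable $W$ with $W-\E W\le c$. For any $L>0$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:bennett}
\frac1N\sum_iW_i-\E W\le\sqrt{\frac{2\,\mathrm{Var}(W)L}{N}}+\frac{cL}{3N}.
\end{equation}

\subsection{Scalar inequalities}

\begin{lemma}\label{lem:scalar}
For all real $t$ and all $y\in[-1,1]$:
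\begin{enumerate}
\item[(i)] $0\le f(t)\le\min\{t^2/6,|t|\}$ and $0\le k(t)\le\min\{t^2/3,|t|\}$.
\item[(ii)] The function $m(t)=h(t)/t$, with $m(0)=0$, is concave and nondecreasing on $[0,\infty)$. Also $h(t)\ge\frac25t^2$ for $|t|\le2$.
\item[(iii)] $0\le\psi(t)\le|t|$ and $\psi(t)\le h_T(t)\le\min\{t^2/2,\,2|t|\}$.
\item[(iv)] $e^{-\phi(t,y)}\le1-ty+\psi(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t>0$ we have $f'(t)=\coth t-1/t$ and $f'''(t)=2\cosh t/\sinh^3t-2/t^3$. The latter is nonpositive because $t^3\cosh t\le\sinh^3t$ (Lazarevi\'c's inequality). To check this, compare the coefficients of $t^n/n!$ for odd $n\ge3$. They are $n(n-1)(n-2)$ and $(3^n-3)/4$. These agree for $n=3,5$, and the second is larger for $n\ge7$.

So $f'$ is concave on $[0,\infty)$, with $f'(0)=0$, $f''(0)=1/3$ and $f'(\infty)=1$. It is therefore nondecreasing and at most $\min\{t/3,1\}$. Since $k(t)=tf'(t)$, part (i) follows.

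For (ii), write $m(t)=f'(t)+\int_0^1f'(st)\,ds$, which is concave and nondecreasing. Concavity gives $h(t)\ge t^2h(2)/4$ on $[0,2]$, and $h(2)>1.66$.

Part (iii) follows from (i). The only case that needs a comment is $|t|>T$, where $T\ge2$ gives $h_T(t)\le T^2/2+T(|t|-T)\le t^2/2$.

For (iv), convexity in $y$ gives $e^{-\bar ty}\le\cosh\bar t-y\sinh\bar t$. Multiplying by $\bar t/\sinh\bar t$,
\[
e^{-\phi(t,y)}\le1+k(\bar t)-\bar ty\le1-ty+k(\bar t)+|t-\bar t|.\qedhere
\]
\end{proof}

The next lemma restates the parametrization of \citet{fedotov}. We prove it in the form that we need.

\begin{lemma}\label{lem:vajda}
For $\kappa>0$ we have $\V(\kappa)=\min_{t>0}\frac{h(t)+\kappa}{2t}$. There are $0<v<u<1$ with $\kl(u\|v)=\kappa$ and $u-v=\V(\kappa)$. The function $\V$ is continuous on $(0,\infty)$, tends to $1$ at infinity, and satisfies $\V(\kappa)\sim\sqrt{\kappa/2}$ as $\kappa\to0$.
\end{lemma}

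\begin{proof}
Let $\E_u$ be the expectation over $y\in\{\pm1\}$ with $\Pr[y=1]=u$. For such $y$ we have $e^{ty-f(t)}=1+k(t)+ty$. The variational inequality $\E_uF\le\kl(u\|v)+\ln\E_ve^F$ then gives
\[
t\,\E_uy-f(t)\le\kl(u\|v)+\ln\big(1+k(t)+t\,\E_vy\big)\le\kl(u\|v)+k(t)+t\,\E_vy .
\]
That is, $2t(u-v)\le h(t)+\kl(u\|v)$ for all $u,v$ and all $t>0$.

Now take $v=(1-f'(t))/2\in(0,1/2)$, so that $k(t)+t\,\E_vy=0$. Then $e^{ty-f(t)}$ is a positive likelihood ratio under $\E_v$. It defines $u=v(t\coth t+t)\in(v,1)$, and both inequalities above become equalities. The resulting $\kl(u\|v)$ is continuous in $t$ and tends to $0$ as $t\to0$. As $t\to\infty$ we have $v\sim1/(2t)$ and $u\to1$, so the divergence tends to infinity. Hence it takes the value $\kappa$, which proves the first two claims and the limit at infinity.

As a minimum of affine functions, $\V$ is concave and hence continuous on $(0,\infty)$. The bound $h(t)\le t^2/2$ gives $\V(\kappa)\le\sqrt{\kappa/2}$. The expansion $\kl(\frac12+\zeta\|\frac12)\sim2\zeta^2$ gives the matching lower bound near $0$.
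\end{proof}

\subsection{Proof of Lemma~\ref{lem:pess}}

Fix $\pi$, and let $(x,a,y)$ be one data point. Given this point, let $t$ be a random variable that equals $t_j(x,a)$ with probability $w_j(x,a)$. At every $(x,a)$,
\[
\mu\sum_jw_jt_j=\frac\lambda2(\pi-q),\qquad
\mu\sum_jw_j|t_j|\le\frac\lambda2(\pi+q),\qquad
\mu\sum_jw_jt_j^2=\frac{\lambda^2}{4}\cdot\frac{\delta\pi-2\pi q+q^2}{\mu}.
\]
Put $G_x=\sum_a(\pi-q)(a|x)\,\E[\ell(a)|x]$. Then $G_x\in[-1,1]$ and $\E G_x=G(\pi)$. Since $\sum_a(\pi-q)=0$, we obtain
\begin{equation}\label{eq:three}
\E[ty\,|\,x]=\lambda G_x,\qquad
\E\big[|t|\,\big|\,x\big]\le\lambda,\qquad
\E t^2=\frac{\lambda^2}{4}\APL_q(\pi).
\end{equation}
In this notation,
\[
B_\pi=\E[\phi(t,y)\,|\,x,a,y],\qquad A_\pi=\E[\psi(t)\,|\,x],\qquad \bias(\pi)=\frac{\E h_T(t)}{\lambda(1-\lambda)}.
\]
The analysis uses nothing else about $t$. The direct variant also satisfies \eqref{eq:three}, with $\E_x\sum_a(\pi-q)^2/\mu$ in place of $\APL_q(\pi)$. This justifies Remark~\ref{rem:direct}.

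Let $W=B_\pi+A_\pi/(1-\lambda)$. By Jensen's inequality and Lemma~\ref{lem:scalar}(iv),
\[
\E[e^{-B_\pi}\,|\,x]\le1-\lambda G_x+A_\pi
\le(1-\lambda G_x)\Big(1+\frac{A_\pi}{1-\lambda}\Big)
\le(1-\lambda G_x)\,e^{A_\pi/(1-\lambda)} .
\]
The middle step uses $A_\pi\ge0$ and $1-\lambda G_x\ge1-\lambda$. Since $A_\pi$ is a function of $x$,
\begin{equation}\label{eq:evalue}
\E e^{-W}\le1-\lambda G(\pi)\le e^{-\lambda G(\pi)}.
\end{equation}
Now $\lambda N\hG_{q,\lambda}(\pi)$ is a sum of $N$ independent copies of $W$, which gives the first claim. Markov's inequality and a union bound give the second. For the third,
\[
\E W-\lambda G(\pi)=\E\big[(\bar t-t)y+f(\bar t)\big]+\frac{\E\psi(t)}{1-\lambda}
\le\frac{\E h_T(t)}{1-\lambda}\le\frac{\E t^2}{2(1-\lambda)} .
\]
Divide by $\lambda$ and apply \eqref{eq:three}.\qed

\subsection{Proofs of Proposition~\ref{prop:csc} and Corollary~\ref{cor:cont}}

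The $i$-th summand in \eqref{eq:obj} is affine in $\pi(\cdot|x_i)$. The coefficient of $\pi(a|x_i)$ is the stated cost divided by $\delta$. Adding a constant to a cost vector makes it nonnegative without changing the minimizers. This proves Proposition~\ref{prop:csc}.

For a smoothed class, substitute $\pi(a|x)=\sum_{\widetilde a}\widetilde\pi(\widetilde a|x)\,\one\{a\in I_{\widetilde a}\}/|I_{\widetilde a}|$. The objective becomes affine in $\widetilde\pi$, and the cost of $\widetilde a$ on example $i$ is
\[
\frac1{|I_{\widetilde a}|}\left(\one\{a_i\in I_{\widetilde a}\}\big(\phi(t_1,y_i)-\phi(t_0,y_i)\big)\big|_{a=a_i}
+\int_{I_{\widetilde a}}\frac{\mu(a|x_i)}{1-\lambda}\big(\psi(t_1)-\psi(t_0)\big)\,da\right).
\]
The risk bound is \eqref{eq:main}, because $\APL_\mu(\pi)\le\delta P\le2P/H$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\hG=\hG_{q,\lambda}$.

\xhdr{Part (a).}
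By Jensen's inequality and Lemma~\ref{lem:pess},
\[
\lambda N\,\E\big[G(\hpi)-\hG(\hpi)\big]\le\ln\sum_{\pi\in\Pi}\E e^{\lambda N(G(\pi)-\hG(\pi))}\le\ln M .
\]
Also $\E\hG(\hpi)\le\E\hG(\pi)\le G(\pi)+\bias(\pi)$ for every $\pi\in\Pi$. Together these prove the first bound. If $1/\lambda=1+s$ and $\APL_q(\pi)\le D$, the excess risk is thus at most $D/(8s)+\rho(1+s)$. The choice $s=\sqrt{D/(8\rho)}$ gives \eqref{eq:main}.

\xhdr{Part (b).}
We first bound the upper tail of $\hG(\pi)$ for a fixed $\pi$. Since $T=2$, we have $|\phi(t,y)|\le|\bar t|+\bar t^2/6\le\frac43|\bar t|$. Hence $B_\pi\le8/3$ and, by Lemma~\ref{lem:scalar}(ii),
\[
\E B_\pi^2\le\tfrac{16}{9}\E\bar t^2\le\tfrac{40}{9}\E h_T(t)\le\tfrac{40}{9}\lambda\,\bias(\pi).
\]
By \eqref{eq:three} and Lemma~\ref{lem:scalar}(iii), $0\le A_\pi\le\lambda\le1-\lambda$. So $A_\pi/(1-\lambda)$ lies in $[0,1]$. Its second moment is at most its mean, which is at most $\lambda\,\bias(\pi)$. It follows that $\E W^2\le2(\frac{40}9+1)\lambda\,\bias(\pi)\le11\lambda\,\bias(\pi)$ and $W\le11/3$.

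By \eqref{eq:evalue} and Jensen's inequality, $\E W\ge\lambda G(\pi)\ge-1/2$. We may therefore apply \eqref{eq:bennett} with $c=6$. With probability at least $1-e^{-L}$,
\begin{align}
\hG(\pi)+\frac{L}{\lambda N}
&\le G(\pi)+\bias(\pi)+\sqrt{\frac{22\,\bias(\pi)L}{\lambda N}}+\frac{3L}{\lambda N}\notag\\
&\le G(\pi)+(1+\eps)\,\bias(\pi)+\frac{10L}{\eps\lambda N},\label{eq:tail}
\end{align}
where the last step is the AM--GM inequality.

Take $L=\ln(2/\alpha)$, and let $\pi$ be a minimizer of $R(\pi)+(1+\eps)\bias(\pi)$, which is not random. With probability at least $1-\alpha$, both \eqref{eq:tail} and the confidence bound of Lemma~\ref{lem:pess} at level $\alpha/2$ hold. Then
\[
G(\hpi)\le\hG(\hpi)+\frac{\ln M+L}{\lambda N}\le\hG(\pi)+\frac{\ln M+L}{\lambda N}\le G(\pi)+(1+\eps)\,\bias(\pi)+\frac{\rho'}{\lambda}.
\]

It remains to tune $\lambda$. Let $D\ge0$, $r>0$ and $s^\star=\sqrt{D/(8r)}$. If $s\ge1$ and $s^\star\le s\le\max\{1,(1+\eps)s^\star\}$, then
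\begin{equation}\label{eq:tune}
(1+\eps)\frac{D}{8s}+r(1+s)\le2(1+\eps)rs^\star+2r=(1+\eps)\sqrt{Dr/2}+2r .
\end{equation}
Let $\pi$ attain the minimum in \eqref{eq:hp}, which we may assume is finite. Apply \eqref{eq:tune} with $D=\APL_q(\pi)$, $r=\rho'$ and $s=\max\{1,s^\star\}$, and set $\lambda^\star=1/(1+s)$.\qed

\subsection{Proof of Corollary~\ref{cor:select}}

Let $T=2$ and $L=\ln(4n_0/\alpha)$. Let $\Lambda$ consist of the values $1/(1+s)$ for $s=(1+\eps)^j$, $0\le j\le\lceil\log_{1+\eps}N\rceil$. Write $\hG^{\rm dir}$ for the direct variant. The learner minimizes
\[
U(\pi,q,\lambda,\lambda')=\hG_{q,\lambda}(\pi)+\frac{\ln M+L}{\lambda N}+\hG^{\rm dir}_{\mu,\lambda'}(q)+\frac{L}{\lambda'N}
\]
over $\Pi\times\mathcal Q\times\Lambda^2$ and returns the first coordinate. This takes one oracle call for each pair $(q,\lambda)$.

Apply Lemma~\ref{lem:pess} to $\Pi$ for each $(q,\lambda)$, and to the single policy $q$ with anchor $\mu$ for each $(q,\lambda')$. With probability at least $1-2n_0e^{-L}=1-\alpha/2$, every tuple satisfies $R(\pi)-R(\mu)\le U(\pi,q,\lambda,\lambda')$.

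Let $(\pi,q)$ attain the minimum in the corollary. Consider the two pairs $(D,r)=(\APL_q(\pi),\rho+\omega)$ and $(D,r)=(\chi^2(q),\omega)$. If $s^\star>N$ for either pair, then $\sqrt{Dr/2}=2rs^\star>1$ and the claim is trivial. Otherwise the grid contains, for each pair, a value of $s$ to which \eqref{eq:tune} applies. Let $\lambda$ and $\lambda'$ be the corresponding scales.

Apply \eqref{eq:tail} to each of the two estimators, and then \eqref{eq:tune}. With probability at least $1-2e^{-L}\ge1-\alpha/2$, the quantity $R(\mu)+U(\pi,q,\lambda,\lambda')$ is at most the claimed bound. The learner's tuple has no larger value of $U$, which completes the proof.\qed

\subsection{A family of hard instances}\label{app:hard}

We describe the instances through Bernoulli rewards, the loss being one minus the reward. Fix distributions $\nu$ and $p$ on $\mathcal A=\{1,\dots,K\}$, with $\nu$ fully supported. Fix also $\tau\in(0,1]$, a base level $\theta$, and gaps $d_a\ge0$.

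With probability $1-\tau$ the context is a special symbol $\bot$. There all rewards are $0$ and all policies in $\Pi$ play action $1$. Otherwise the context is $x=(x^{(1)},\dots,x^{(M)})$, with independent coordinates of law $p$. There $\mu(\cdot|x)=\nu$, and the $j$-th policy plays $\pi_j(x)=x^{(j)}$. In environment $j$, action $a$ has mean reward
\[
\theta+F_j(x,a),\qquad F_j(x,a)=d_a\big(\one\{x^{(j)}=a\}-p_a\big).
\]
The parameters will always keep these means in $(0,1)$. In environment $j$, the policy $\pi_j$ is optimal among all policies. Excess risks are therefore nonnegative, and a lower bound that holds with probability tending to $1$ also holds in expectation, up to a factor $1-o(1)$.

A \emph{reference environment} has the same contexts, and the same mean reward $\theta'\in(0,1)$ for all actions at all $x\ne\bot$. Let $Z$ be the log-likelihood ratio of one data point, environment $j$ against the reference. Its law in environment $j$ does not depend on $j$, and $\E Z$ and $\E Z^2$ refer to this law. Put
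\[
g=\tau\sum_ad_ap_a(1-p_a),\qquad S=\tau^2\sum_ad_a^2p_a(1-p_a).
\]

\begin{lemma}\label{lem:converse}
Let $g>0$ and $\eps\in(0,1/2)$, and suppose that $N\,\E Z\le(1-2\eps)\ln M$. For every learner there is an environment $j$ in which
\[
\Pr\big[R(\hpi)-R(\pi_j)<(1-\eps)g\big]\le\frac{S}{\eps^2g^2}\,M^{-\eps}+\frac{N\,\E Z^2}{\eps^2\ln^2M}.
\]
\end{lemma}

\begin{proof}
Use the inner product $\langle F,F'\rangle=\E[\sum_aF(x,a)F'(x,a)\,|\,x\ne\bot]$. The $F_j$ are orthogonal, since they are centered and depend on independent coordinates. Each has squared norm $S/\tau^2$. Every policy $\sigma$ has norm at most $1$, so Bessel's inequality gives $\sum_j(\tau\langle\sigma,F_j\rangle)^2\le S$.

In environment $j$, the excess risk of $\sigma$ is $g-\tau\langle\sigma,F_j\rangle$. The event in the lemma is thus $E_j=\{\tau\langle\hpi,F_j\rangle>\eps g\}$. At most $S/(\eps g)^2$ of these events can occur together.

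Let $P_j$ and $Q$ be the joint laws of the sample and the learner's randomness in environment $j$ and in the reference. Splitting on the size of the likelihood ratio,
\[
P_j(E_j)\le M^{1-\eps}Q(E_j)+P_j\Big[\ln\frac{dP_j}{dQ}>(1-\eps)\ln M\Big].
\]
By Chebyshev's inequality, the last term is at most $N\,\E Z^2/(\eps\ln M)^2$. Average over $j$ and use $\sum_jQ(E_j)\le S/(\eps g)^2$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\Gamma=\Gamma_\nu(p)>0$. Suppose that either $(\nu,p)$ is fixed, or both are uniform and $K\ge2$ varies arbitrarily. Suppose also that
\begin{equation}\label{eq:smallgap}
\frac{\rho}{\tau\,\Gamma\,\min_a\nu_a^2}\to0 .
\end{equation}
Then $\theta$ and $(d_a)$ can be chosen so that every learner, in some environment, has excess risk at least $(1-o(1))\sqrt{\tau\Gamma\rho/2}$ with probability tending to $1$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/3)$. Take $\theta=\theta'=1/2$ and $d_a=\gamma/\nu_a$, where $2\tau\gamma^2\Gamma=(1-3\eps)\rho$. By \eqref{eq:smallgap}, $\max_ad_a\to0$. We have
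\[
g=\tau\gamma\Gamma=\sqrt{(1-3\eps)\tau\Gamma\rho/2}.
\]
The ratio $S/g^2$ depends only on $(\nu,p)$, and equals $K/(K-1)\le2$ in the uniform case. So it is bounded.

Let $\zeta=F_j(x,a)$ for a logged pair $(x,a)$, with $\zeta=0$ at $\bot$. Then
$\E\zeta^2=\tau\sum_a\nu_ad_a^2p_a(1-p_a)=\tau\gamma^2\Gamma$.
For small $\zeta$ we have $\kl(\frac12+\zeta\|\frac12)=(2+o(1))\zeta^2$ and $|\ln(1\pm2\zeta)|\le4|\zeta|$. Hence
\[
N\,\E Z=(1-3\eps+o(1))\ln M,\qquad N\,\E Z^2=O(\ln M).
\]
Lemma~\ref{lem:converse} applies eventually, and its right-hand side tends to $0$. Finally, let $\eps\to0$ slowly enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\xhdr{A second upper bound.}
Let $q=\mu$, $T=\infty$ and $\eta=\lambda/2$, and suppose that $\delta\,\PL(\pi)\le C$. The variable $t$ in \eqref{eq:three} equals $\eta(X-1)$, where $X=\delta/\mu$ with probability $w_1$ and $X=0$ otherwise. (For the direct variant, $X=\pi/\mu$.) Thus $X\ge0$, $\E X=1$ and $\E X^2\le C$.

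Since $|X-1|\le\max\{X,1\}$ and $h$ is nondecreasing in $|t|$, we have $h(t)\le h(\eta X)+h(\eta)$. Apply Jensen's inequality to the concave function $m$, under the probability measure with density $X$:
\[
\E h(\eta X)=\eta\,\E[X\,m(\eta X)]\le\eta\,m(\eta\,\E X^2)\le\eta\,m(\eta C).
\]
Together with $h(\eta)\le\eta^2/2$, Theorem~\ref{thm:main}(a) gives
\begin{equation}\label{eq:curve}
\E R(\hpi)-R(\pi)\le\frac{m(\lambda C/2)/2+\lambda/8}{1-\lambda}+\frac\rho\lambda .
\end{equation}
The learner uses either the tuning of \eqref{eq:main} with $D=C-1$ or the $\lambda$ that minimizes \eqref{eq:curve}, whichever gives the smaller bound.

Let $\kappa=(C-1)\rho$. By passing to subsequences, we may assume that $\kappa\to\kappa_0\in[0,\infty]$.

\xhdr{Case $\kappa_0=0$.}
Here $\V(\kappa)\sim\sqrt{\kappa/2}$. The upper bound follows from \eqref{eq:main}, because $\rho/\sqrt\kappa=\sqrt{\rho/(C-1)}\to0$.

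For the lower bound, take $K=\lceil C\rceil$, take $\nu$ and $p$ uniform, and let $\tau=(1-1/M)(C-1)/(K-1)$. Then $\Gamma=K-1$ and $\tau\Gamma\sim C-1$. Every policy has
\[
\PL(\pi_j)=\tau K+\frac{1-\tau}{\mu(1|\bot)},
\]
which is at most $C$ if we choose $\mu(1|\bot)$ close enough to $1$. The ratio in \eqref{eq:smallgap} is $O(K^2\rho/(C-1))$. This is $O(\rho/(C-1))$ when $C\le2$ and $O(\kappa)$ when $C>2$, so it tends to $0$. Lemma~\ref{lem:small} gives the lower bound $(1-o(1))\sqrt{\kappa/2}$.

\xhdr{Case $\kappa_0>0$.}
Here $C\to\infty$ and $C\rho\to\kappa_0$. If $\kappa_0=\infty$, the upper bound $\V(\infty)=1$ is trivial. Otherwise, fix $t>0$ and put $\lambda=2t/C$ in \eqref{eq:curve}. The right-hand side tends to $(h(t)+\kappa_0)/(2t)$. By Lemma~\ref{lem:vajda}, the best $t$ makes this equal to $\V(\kappa_0)$.

For the lower bound, fix $\kappa'\in(0,\kappa_0)$, and let $(u,v)$ be the pair that Lemma~\ref{lem:vajda} gives for $\kappa'$. Take $K=\lfloor C\rfloor$, $\nu$ and $p$ uniform, and
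\[
\tau=1,\qquad d_a=u-v,\qquad\theta=v+\frac{u-v}{K},\qquad\theta'=v .
\]
In environment $j$, action $x^{(j)}$ has mean reward $u$, and all other actions have mean reward $v$. Therefore $\PL(\pi_j)=K\le C$, $g=(1-1/K)\V(\kappa')$ and $S/g^2\le2$. Also $\E Z=\kappa'/K$ and $\E Z^2=O(1/K)$.

Since $K\rho\to\kappa_0>\kappa'$, for every small enough $\eps$ we eventually have $N\,\E Z\le(1-2\eps)\ln M$. Moreover $N\,\E Z^2=O(\ln M)$. Lemma~\ref{lem:converse} yields $\liminf\mathfrak R\ge(1-\eps)\V(\kappa')$. Let $\eps\to0$ and then $\kappa'\to\kappa_0$.\qed

\subsection{Proofs of Proposition~\ref{prop:pointwise} and Theorem~\ref{thm:complete}}

Fix $\nu$, and write $c_q(a)=\sum_b(\one\{a=b\}-q_b)^2/\nu_b$. Expanding the square,
\begin{equation}\label{eq:decomp}
\sum_ap_a\,c_q(a)=\Gamma_\nu(p)+\sum_b\frac{(p_b-q_b)^2}{\nu_b}.
\end{equation}

\xhdr{Proposition~\ref{prop:pointwise}.}
For part (a), use the instances of Appendix~\ref{app:hard} with $\tau=1$. The claim is Lemma~\ref{lem:small} if $\Gamma_\nu(p)>0$, and is trivial otherwise.

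For part (b), let $\mathcal Q$ be a finite set of context-independent anchors such that, for every $p$, some $q\in\mathcal Q$ makes the last sum in \eqref{eq:decomp} at most $\eps$. For $p=p_\pi$, the left-hand side of \eqref{eq:decomp} is $\APL_q(\pi)$. Now apply Corollary~\ref{cor:select}, noting that $\chi^2(q)\le1/\min_a\nu_a$, $\omega=o(\rho)$ and $\rho=o(\sqrt\rho)$.\qed

\xhdr{Theorem~\ref{thm:complete}.}
Suppose that $c$ satisfies the condition. At each context $x$, let the anchor be the distribution $q$ that the condition provides for $\nu=\mu(\cdot|x)$. For deterministic policies this gives $\APL_q(\pi)\le\E_x\,c(\pi(x),\mu(\cdot|x))$. Theorem~\ref{thm:main}(a) with $\lambda=\beta/(1+\beta)$ then gives \eqref{eq:attain}.

Conversely, let $c$ be attainable. Fix $\nu$, $p$ and a number $c'>\sum_ap_ac(a,\nu)$. Apply \eqref{eq:attain} with $\beta=\sqrt{8\rho/c'}$ to the problems of Proposition~\ref{prop:pointwise}(a), whose context spaces are finite. We obtain
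\[
(1-o(1))\sqrt{\Gamma_\nu(p)\rho/2}\le\sqrt{c'\rho/2}+\rho ,
\]
so $\Gamma_\nu(p)\le c'$. Hence $\Gamma_\nu(p)\le\sum_ap_ac(a,\nu)$ for all $p$. By \eqref{eq:decomp}, this says that
\[
\max_p\min_q\sum_ap_a\big(c_q(a)-c(a,\nu)\big)\le0 .
\]
The function is continuous, linear in $p$ and convex in $q$, and both variables range over a simplex. The minimax theorem \citep{sion} lets us exchange the maximum and the minimum. So some $q$ satisfies $c_q(a)\le c(a,\nu)$ for all $a$.\qed

\subsection{Proof of Proposition~\ref{prop:additive}}

Take $\mathcal A=\{0,1\}$, $\ell(a)=a$, $\mathcal X=\{0,1\}^M$, $\pi_j(x)=x^{(j)}$ and $\mu(0|x)=1/C$. Define $\xi$ by $(1-\xi)^{-N}=M/\ln M$, so that $\xi\sim\rho$. In environment $j$, let $x^{(j)}=0$, and let the other coordinates be independent Bernoulli variables with mean $\xi$. Then $\PL(\pi_j)=C$ and $R(\pi_j)=0$, while every other policy in $\Pi$ has risk $\xi$.

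Let $Q$ be the law of the sample and the learner's randomness when all $M$ coordinates have mean $\xi$. The law $P_j$ in environment $j$ satisfies $P_j\le(1-\xi)^{-N}Q$. Hence
\[
\frac1M\sum_jP_j[\hpi=\pi_j]\le\frac{(1-\xi)^{-N}}{M}=\frac1{\ln M}.
\]
In some environment, a proper learner therefore has expected excess risk at least $\xi(1-1/\ln M)$.\qed

\subsection{Proof of Proposition~\ref{prop:earlier}}

Under uniform logging the pseudo-loss is constant. So PL minimizes the count $\sum_i\one\{\pi(x_i)=a_i\}\,s_i$, where $s_i\in\{0,1\}$ is the observed loss. Each of the other three objectives is a negative multiple of the same count, with $s_i$ the observed reward. The hyper-parameters only affect the multiple.

Use the contexts and policies of Appendix~\ref{app:hard}, with $\tau=1$ and $p$ uniform. For PL, let action $x^{(1)}$ have a Bernoulli loss with mean $1-d$, and let all other actions have loss $1$. For the other methods, let action $x^{(1)}$ have reward $1$, and let all other actions have Bernoulli rewards with mean $1-d$. In both cases, each $\pi_j$ with $j\ge2$ has excess risk $g=d(1-1/K)$. Fix $\eps\in(0,1)$ and choose $d$ so that $g=(1-\eps)\sqrt{2(K-1)\rho}$.

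Let $n=\sum_is_i$, so that $n/N\to1$ in probability, and let $\sigma^2=(K-1)/K^2$. By Chebyshev's inequality, the count of $\pi_1$ differs from $n/K$, in the favorable direction, by
\[
Ng/K+O_P(\sqrt N)=(1-\eps+o_P(1))\,\sigma\sqrt{2N\ln M}.
\]
Given $(x_i^{(1)},a_i,s_i)_{i\le N}$, the other $M-1$ counts are independent $\mathrm{Binomial}(n,1/K)$ variables. By the moderate deviation principle \citep[Theorem 3.7.1]{dembo}, such a variable deviates from its mean by at least $z\sigma\sqrt n$ in a given direction with probability $e^{-(1+o(1))z^2/2}$, provided that $z\to\infty$ and $z=o(\sqrt n)$.

Take $z=(1-\eps/2)\sqrt{2\ln M}$. This probability is then $M^{-(1-\eps/2)^2+o(1)}$, so with probability tending to $1$ some competitor has a strictly better count than $\pi_1$. The expected excess risk is therefore $(1-o(1))g$. Let $\eps\to0$.\qed

\end{document}
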